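# A Short Proof of the Generalized Prony Method for Sparse Sums of Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a linear operator $\mathcal A$ have known eigenfunctions $v_j$ with pairwise distinct eigenvalues, and let $F$ be a linear functional that vanishes on none of them. Peter and Plonka proved that a sum $f$ of $M$ nonzero multiples of distinct $v_j$ can be reconstructed from the values $F(\mathcal A^kf)$, $k=0,\dots,2M-1$. We give a constructive proof in which one identity for Lagrange polynomials yields both the active eigenvalues and the coefficients. It uses no determinant, no matrix factorization and no invertibility result, and it also works when $M$ is only an upper bound for the number of terms. We add a short proof of their theorem for generalized eigenfunctions, which assumes an invertible Hankel matrix.

**Key words:** Prony method, sparse expansions of eigenfunctions, Lagrange polynomials, generalized eigenfunctions.

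**Mathematics Subject Classification:** 65D15, 15A18, 41A05

## 1 Introduction

Many signals are described by a few parameters, and one would like to find these parameters from equally few measurements. The model case is an exponential sum

$$f(x)=\sum_{j=1}^M c_j\,\mathrm e^{T_jx} \tag{1.1}$$

with $c_j\ne0$ and pairwise distinct $T_j$ satisfying $\operatorname{Im}T_j\in[-\pi,\pi)$. Prony's method [12] recovers it from $f(0),\dots,f(2M-1)$. Its usual justification has three parts. First, one checks that the coefficients of the **Prony polynomial**

$$P(z)=\prod_{j=1}^M\bigl(z-\mathrm e^{T_j}\bigr)$$

solve a Hankel system formed from the samples. Second, one shows that this system is nonsingular, by factoring its matrix into Vandermonde and diagonal matrices. Third, one obtains the $c_j$ from a Vandermonde system.

Related methods were developed for sparse polynomials [1] and for sums of eigenfunctions of operators on algebras [4]. Peter and Plonka [10, Theorem 2.1] extended Prony's method to eigenfunctions of an arbitrary linear operator $\mathcal A$. They require distinct eigenvalues and a functional $F$ that is nonzero on each admissible eigenfunction. Their proof has the three parts just described, as does the shorter version in [13, Theorem 3.1]. Multivariate and algebraic extensions can be found in [7, 8, 9].

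Other proofs are known. The generating function of the samples is rational, so one can argue with Padé approximation and partial fractions [15]. Uniqueness alone follows by applying a Vandermonde matrix of order at most $2M$ to the difference of two expansions, but this gives no reconstruction procedure.

The closest constructive arguments we know are those of Foucart and Rauhut [3, Theorem 2.15], for discrete Fourier samples, and of Krishtal and Pfander [6, Theorem 2.3 and Section 3.1], in Banach modules. Both avoid the factorization. They show that the linear system has a solution, use the invertibility of a Vandermonde matrix to locate its zeros, and solve another linear system for the coefficients. In [6, Proposition 2.4 and Lemma 2.5], eigenvectors are also isolated by products of linear factors, as they are below, in order to identify the spectrum.

In this paper we reduce the proof to the identity

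$$F\bigl(\ell_j(\mathcal A)\,q(\mathcal A)f\bigr)=c_j\,F(v_j)\,q(\lambda_j),$$

where $q$ is any polynomial and $\ell_j$ is a Lagrange polynomial for the active eigenvalues. One choice of $q$ gives the eigenvalues, and $q=1$ gives the coefficients. We never verify that the Prony polynomial solves a linear system, and we never prove a matrix invertible. The whole argument is hardly longer than a proof of Vandermonde invertibility, which the matrix arguments above take as an input.

The ingredients are classical. Orthogonality to polynomials of lower degree, with weights computed from Lagrange polynomials, is the mechanism of Gauss quadrature; see [5], and [11] for general linear functionals. Coefficient formulas of this kind occur in [2, 9]. Producing an auxiliary polynomial by counting unknowns is standard in decoding [14]. Our contribution is only the shorter arrangement of these ideas, and the claim of simplicity refers to the steps saved over the constructive proofs known to us (Table 1).

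Section 2 contains the proof, the resulting algorithm and the case of generalized eigenfunctions. Section 3 illustrates the formulas for exponential sums.

## 2 Prony's method for sparse expansions of eigenfunctions

Let $V$ be a vector space over $\mathbb C$, and let $\mathcal A:V\to V$ and $F:V\to\mathbb C$ be linear. We are given pairwise distinct eigenvalues $\lambda_j$, $j\in I$, and for each of them one eigenfunction $v_j$, such that

$$\mathcal Av_j=\lambda_jv_j,\qquad F(v_j)\ne0,\qquad j\in I.$$

The index set $I$ may be infinite. For a known integer $M\ge1$, we consider an $M$-sparse expansion

$$f=\sum_{j\in J}c_jv_j,\qquad J\subset I,\quad |J|=M,\quad c_j\in\mathbb C\setminus\{0\}, \tag{2.1}$$

with unknown $J$ and $c_j$. The data are $h_k:=F(\mathcal A^kf)$, $k=0,\dots,2M-1$.

For a polynomial $q$ we put $L(q):=F(q(\mathcal A)f)$. Then $L$ is linear and $L(z^k)=h_k$, so $L(q)$ can be computed from the data whenever $\deg q<2M$. Since $q(\mathcal A)v_j=q(\lambda_j)v_j$, we have

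$$L(q)=\sum_{j\in J}c_j\,F(v_j)\,q(\lambda_j). \tag{2.2}$$

**Theorem 2.1** (Peter and Plonka [10]) *Under these assumptions, the set $J$, and hence the active eigenfunctions, as well as the coefficients $c_j$ in (2.1) can be uniquely reconstructed from $F(\mathcal A^kf)$, $k=0,\dots,2M-1$.*

**Proof.** For $j\in J$, the polynomial

$$\ell_j(z):=\prod_{i\in J\setminus\{j\}}\frac{z-\lambda_i}{\lambda_j-\lambda_i}$$

has degree less than $M$, equals $1$ at $\lambda_j$, and vanishes at the other active eigenvalues. Thus (2.2) gives, for every polynomial $q$,

$$L(\ell_j\,q)=c_j\,F(v_j)\,q(\lambda_j). \tag{2.3}$$

1. From the data, compute a polynomial $Q\neq0$ of degree at most $M$ with

$$L(z^mQ)=0,\qquad m=0,\dots,M-1. \tag{2.4}$$

One exists because these are $M$ homogeneous linear equations in $M+1$ unknown coefficients. As $\deg\ell_j<M$, we get $L(\ell_jQ)=0$, and (2.3) gives $Q(\lambda_j)=0$ for all $j\in J$. Having degree at most $M$, the polynomial $Q$ has no other zeros. This determines $J$.

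2. Now the $\ell_j$ are known, and (2.3) with $q=1$ gives $c_j=L(\ell_j)/F(v_j)$. ∎

The same argument covers an unknown number of terms, provided that a bound is available.

**Corollary 2.2** *Theorem 2.1 remains true if $|J|=M$ in (2.1) is replaced by $|J|\le M$.*

**Proof.** The derivation of $Q(\lambda_j)=0$ used only $|J|\le M$. Hence the known set $K:=\{i\in I:Q(\lambda_i)=0\}$ contains $J$, and it has at most $M$ elements. Put $c_j:=0$ for $j\in K\setminus J$, and form the $\ell_j$ with $K$ in place of $J$. Identity (2.3) does not require $c_j\neq0$, so $c_j=L(\ell_j)/F(v_j)$ for all $j\in K$. The nonzero values identify $J$. ∎

Written in terms of the data, the procedure reads as follows.

**Algorithm 2.3 (Reconstruction of (2.1) with at most $M$ terms)**

**Input:** $M$ and $h_k=F(\mathcal A^kf)$, $k=0,\dots,2M-1$.

1. Take any nonzero solution $(q_0,\dots,q_M)$ of
$$\sum_{k=0}^Mq_k\,h_{k+m}=0,\qquad m=0,\dots,M-1.$$
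2. Find the set $K$ of all $j\in I$ for which $\lambda_j$ is a zero of $Q(z)=\sum_{k=0}^Mq_kz^k$.
3. For $j\in K$, expand $\prod_{i\in K\setminus\{j\}}\frac{z-\lambda_i}{\lambda_j-\lambda_i}=\sum_kb_{j,k}z^k$ and set
$$c_j=\frac1{F(v_j)}\sum_kb_{j,k}\,h_k.$$

**Output:** $J=\{j\in K:c_j\ne0\}$ and $c_j$, $v_j$ for $j\in J$.

**Remarks 2.4**

1. For $|J|=M$, the invertibility of $(h_{k+m})_{k,m=0}^{M-1}$ is a consequence of the proof. A nonzero kernel vector would give a solution of (2.4) with degree less than $M$ and with $M$ zeros, which is impossible. Moreover, every nonzero solution $Q$ is a scalar multiple of $\prod_{j\in J}(z-\lambda_j)$. So the Hankel system of [10, Algorithm 2.2] is justified as well.

2. The norm on $V$ assumed in [10] is not needed, and $\mathbb C$ can be replaced by any field. All statements concern exact data, and we make no claim about numerical stability.

3. Table 1 compares the facts on which the constructive proofs rest.

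| Proof | Existence of a solution | Identification of its zeros | Coefficients |
|---|---|---|---|
| [10, 13] | verification for the Prony polynomial | Vandermonde factorization of the Hankel matrix | Vandermonde system |
| [3, 6] | construction of a polynomial annihilating the signal | Vandermonde invertibility | Vandermonde system |
| Padé approach [15] | rationality of the generating function | uniqueness of the Padé approximant | partial fractions |
| Above | $M<M+1$ | (2.3) with $q=Q$ | (2.3) with $q=1$ |

Table 1. Ingredients of the constructive proofs.

We turn to generalized eigenfunctions. Fix $r\ge1$, and let $\lambda_j$, $j\in I$, again be pairwise distinct. For each $j\in I$, let known vectors $v_{j,1},\dots,v_{j,r}\in V$ satisfy

$$\mathcal Av_{j,s}-\lambda_jv_{j,s}\in\operatorname{span}\{v_{j,t}:t<s\},\qquad s=1,\dots,r. \tag{2.5}$$

The next statement contains [10, Theorem 2.3]. The further assumption $F(v_{j,s})\neq0$ made there is not needed.

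**Theorem 2.5** *Assume (2.5), and let*

$$f=\sum_{j\in J}\sum_{s=1}^rc_{j,s}\,v_{j,s},\qquad J\subset I,\quad |J|=M.$$

*Put $n:=rM$ and $h_k:=F(\mathcal A^kf)$. If $\mathbf H:=(h_{k+m})_{k,m=0}^{n-1}$ is invertible, then $J$ and all $c_{j,s}$ can be uniquely reconstructed from $h_0,\dots,h_{2n-1}$.*

**Proof.** Let $W$ be the span of the $v_{j,s}$ with $j\in J$. By (2.5), $W$ is invariant under $\mathcal A$, and it is annihilated by $P(\mathcal A)$, where

$$P(z):=\prod_{j\in J}(z-\lambda_j)^r=z^n+\sum_{k=0}^{n-1}p_kz^k.$$

1. The equations $F(\mathcal A^mP(\mathcal A)f)=0$, $m=0,\dots,n-1$, read
$$\mathbf H\,(p_k)_{k=0}^{n-1}=-(h_{n+m})_{m=0}^{n-1}.$$
They determine $P$, and its zeros determine $J$.

2. We now know the linear map $\Phi:\mathbb C^n\to\mathbb C^n$ given by
$$\Phi\bigl((a_{j,s})\bigr):=\Bigl(\sum_{j\in J}\sum_{s=1}^ra_{j,s}\,F(\mathcal A^kv_{j,s})\Bigr)_{k=0}^{n-1}.$$
Since $\mathcal A^mf\in W$ for all $m$, every column of $\mathbf H$ lies in the range of $\Phi$. Thus $\Phi$ is surjective, hence bijective, and $(c_{j,s})=\Phi^{-1}(h_0,\dots,h_{n-1})$. ∎

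Step 1 uses the Hankel system of [10]. The computation with derivatives of $P$ given there is replaced by the relation $P(\mathcal A)f=0$, which is used for $r=1$ in [13].

## 3 Sparse sums of exponentials revisited

Take $V=C(\mathbb R)$, $\mathcal Af=f(\cdot+1)$ and $F(f)=f(0)$. The functions $\mathrm e^{Tx}$ with $\operatorname{Im}T\in[-\pi,\pi)$ have pairwise distinct eigenvalues $\mathrm e^T$, and $F$ equals $1$ on each of them. Therefore Algorithm 2.3 recovers (1.1) from $h_k=f(k)$, $k=0,\dots,2M-1$.

**Example 3.1** Let $f(x)=3\cdot2^x-1$ and $M=2$, so that the data are $2,5,11,23$. The equations

$$2q_0+5q_1+11q_2=0,\qquad 5q_0+11q_1+23q_2=0$$

are solved by $Q(z)=z^2-3z+2$, with zeros $2$ and $1$. The corresponding Lagrange polynomials are $z-1$ and $2-z$. They give the coefficients $h_1-h_0=3$ and $2h_0-h_1=-1$.

If only the bound $M=3$ is known, the data are $2,5,11,23,47,95$, and the square Hankel matrix is singular. One solution of (2.4) is $Q(z)=(z-1)(z-2)(z-3)$. Step 3 of the algorithm assigns the coefficients $-1$, $3$ and $0$ to the zeros $1$, $2$ and $3$, so the superfluous zero drops out.
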